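# Learning the Best Under Constraints in Polynomial Time: The Exact Constant and a Tight Price for Tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence constrained linear best arm identification with covariate selection. Hu, Zhou and Hu (2026) gave an efficient algorithm that asymptotically attains a relaxation of the characteristic time $\mathcal H^*$, and they left tolerances and continuous covariates open. We first determine $\mathcal H^*$ for arbitrary tolerances and compact covariate spaces. We then give an algorithm that makes one multiplicative update per round and has leading sample complexity $\kappa\mathcal H^*\log(1/\delta)$, where $\kappa$ is the largest number of acceptable answers at a covariate. The bound is non-asymptotic, and its remainder depends on the unknown parameters only through $\mathcal H^*$. In the original setting $\kappa=1$, so the relaxation is removed at the same cost per sample. Finally, we prove that for every $\kappa\ge2$ no polynomial-time algorithm has a better factor, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Without the conjecture, no factor below $\kappa-1$ is possible.

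## 1. Introduction

Best arm identification (BAI) asks how many noisy experiments are needed to select the best option with error probability at most $\delta$. Hu, Zhou and Hu (2026), abbreviated HZH below, study a constrained linear version with $K$ arms, $M$ covariates and $D$-dimensional features. The learner chooses which arm-covariate pairs to test and must name the best feasible arm at every covariate. A typical use is to assign each type of patient the most effective treatment of acceptable toxicity.

HZH describe the difficulty of an instance $\mathcal P$ by a max-min value $\mathcal H^*(\mathcal P)$. Their main result, Theorem 4.2, gives an algorithm that spends about $KMD$ operations per sample and satisfies
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\lesssim\mathcal U^*(\mathcal P)$$
for a relaxed value $\mathcal U^*\ge\mathcal H^*$.

Two difficulties remain. First, the ratio $\mathcal U^*/\mathcal H^*$ is unbounded, and the guarantee says nothing at a given $\delta$. Second, the theorem needs finitely many covariates, unique best arms, and no arm on the constraint boundary. On a continuum of covariates, a tie or a boundary arm occurs wherever the best arm changes, so tolerances are needed. Tolerances create exponentially many correct policies and make the allocation problem non-concave.

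Our contributions are the following.

- We determine the exact asymptotic sample complexity with several constraints, arbitrary tolerances, any spanning design and any compact covariate space (Theorem 3.1, Proposition 3.2).
- We give an efficient algorithm with leading term $\kappa\mathcal H^*\log(1/\delta)$ and a finite-confidence remainder (Theorem 4.1). In the setting of HZH it costs $O(KMD)$ per sample and satisfies
$$\mathbb E[\tau]\le\Big(\sqrt{\mathcal H^*\log(1/\delta)}+\tilde O\big(\sqrt{D(\mathcal H^*+1)}\big)\Big)^2.$$
No parameter bound, minimum gap or condition number appears.
- We show that the factor $\kappa$ is optimal in polynomial time, under the hypotheses in the abstract (Theorem 5.2). We also show that promising a feasible arm at each covariate, as HZH do, can push the sample complexity far below $\mathcal H^*$, but that exploiting this promise is NP-hard (Theorem 5.3).

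The work draws on three lines of research.

**Best Arm Identification.** Track-and-Stop (Garivier & Kaufmann, 2016) attains the optimal constant using an optimization oracle. Degenne & Serré (2026) establish the optimal first-order rate in very general models with a unique answer. Iterative methods also attain the constant when the answer is unique (Degenne et al., 2019; 2020; Wang et al., 2021), so for $\kappa=1$ our gain over them is the form of the finite-confidence bound. The finite-time analyses of Degenne et al. (2019; 2020) and Poiani et al. (2025a) assume bounded parameters and depend on that bound.

We take optimism and best responses from Degenne et al. (2019). We combine them with the Soft-Bayes update (Orseau et al., 2017) and a fixed-share step (Herbster & Warmuth, 1998), which removes the dependence on scale. Without optimism, our update direction is the information-directed selection of Qin & You (2023).

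**Constrained Best Arm Identification.** Unknown constraints were studied by Katz-Samuels & Scott (2019) and Lardy et al. (2025). Linear models were treated by Camilleri et al. (2022) and, with a fixed budget, by Bian & Tan (2025). The closest work is HZH, whose model and closed-form complexity we extend.

**Covariates and Multiple Answers.** Shen et al. (2021) and Ding et al. (2026) give selection procedures and stopping rules with covariates. Degenne & Koolen (2019) characterize problems with finitely many correct answers; see also Jourdan & Degenne (2022). For finitely many covariates, the value in Section 3 is an instance of theirs, but their algorithm would search over exponentially many policies. Poiani et al. (2025b) treat compact Euclidean answer spaces. Our surrogate is analogous to the covering relaxation of Hochbaum (1982).

## 2. Problem Formulation

There are $K\ge2$ arms, $m\ge1$ constraints with known thresholds $b_1,\dots,b_m$, and a compact metric space $\mathcal C$ of covariates. An instance is a vector $\mathcal P=(\theta,\beta_1,\dots,\beta_m)\in\mathbb R^d$, where $d=(m+1)D$.

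**Assumption 2.1.** Arm $i$ at covariate $c$ has objective $f_i(c)=\theta^\top\phi_i(c)$ and constraint values $g_{si}(c)=\beta_s^\top\phi_i(c)$. The known features $\phi_i(c)\in\mathbb R^D$ are continuous in $c$. For each $c$ they are nonzero and pairwise distinct.

For finite $\mathcal C$ the last two conditions are only a convenience: duplicated arms can be deleted, and an arm with zero features has known feasibility.

**Design points.** The learner may sample $n\ge D$ arm-covariate pairs $z_1,\dots,z_n$, whose features $\phi(z_h)$ span $\mathbb R^D$.

**Assumption 2.2.** A sample of $z_h$ reveals its $m+1$ means, each with independent $\mathcal N(0,\sigma_h^2)$ noise. The variances are known.

**Acceptable answers.** Fix tolerances $\epsilon=(\epsilon_0,\dots,\epsilon_m)\ge0$. Arm $k$ is *feasible* at $c$ if $g_{sk}(c)\le b_s$ for all $s$. Arm $i$ is *acceptable* at $c$ if
$$g_{si}(c)\le b_s+\epsilon_s\ \text{ for all }s,\qquad f_i(c)\ge f_k(c)-\epsilon_0\ \text{ for all feasible }k.$$
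An extra answer $0$ is acceptable exactly when no arm is feasible. Let $\kappa(\mathcal P)\in\{1,\dots,K+1\}$ be the largest number of acceptable answers at any one covariate.

**Learning problem.** An algorithm samples adaptively, stops after $\tau$ samples, and returns a policy $\hat\pi:\mathcal C\to\{0,\dots,K\}$. A policy is acceptable if all its answers are.

**Definition 2.3.** An algorithm is *$\delta$-PAC on $\mathcal M\subseteq\mathbb R^d$* if $\mathbb P_{\mathcal P}(\tau<\infty,\ \hat\pi\text{ is not acceptable})\le\delta$ for all $\mathcal P\in\mathcal M$. Unless stated otherwise, $\mathcal M=\mathbb R^d$.

The *HZH setting* is $|\mathcal C|=M<\infty$, $m=1$, $n=D$, $\epsilon=0$ and $\mathcal P\in\mathcal S$. Here $\mathcal S$ contains the instances in which each covariate has a unique best feasible arm and no arm lies on the constraint boundary. In this setting $\kappa=1$.

**Notation.** We write $L=\log(1/\delta)$ and assume $L\ge1$. Let $\Omega$ be the simplex in $\mathbb R^n$, let $\psi_h=\phi(z_h)/\sigma_h$, and let $\Lambda(w)=\sum_hw_h\psi_h\psi_h^\top$ for $w\in\mathbb R_+^n$. For $y=(y_0,\dots,y_m)\in\mathbb R^d$, put
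$$\|y\|_w^2=\frac12\sum_{s=0}^m y_s^\top\Lambda(w)y_s.$$
This is linear in $w$. With $e_h$ the $h$th unit vector, $\|\mathcal P-\mathcal P'\|_{e_h}^2$ is the Kullback–Leibler divergence of one sample of $z_h$. Vector inequalities are coordinatewise, and $C$ denotes a universal constant that may change between lines.

## 3. Sample Complexity

We first find the optimal constant when computation is unrestricted. We then introduce the surrogate on which the efficient algorithm is built.

### 3.1. Sample Complexity Lower Bound

Let $\mathcal A_{c,i}$ be the set of instances in $\mathcal M$ for which answer $i$ is not acceptable at $c$. Define
$$\Gamma_{c,i}(w,\mathcal P)=\inf_{\mathcal P'\in\mathcal A_{c,i}}\|\mathcal P-\mathcal P'\|_w^2,\qquad \Gamma=\inf_{c\in\mathcal C}\max_{0\le i\le K}\Gamma_{c,i},\qquad \mathcal H^*_{\mathcal M}(\mathcal P)^{-1}=\sup_{w\in\Omega}\Gamma(w,\mathcal P).$$
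We drop the subscript when $\mathcal M=\mathbb R^d$. The function $\Gamma$ is nondecreasing and positively homogeneous in $w$, so the supremum may be restricted to $w>0$. Each $\sqrt{\Gamma_{c,i}}$ is a distance to a set, and therefore
$$\sqrt{\Gamma(w,\mathcal P)}\le\sqrt{\Gamma(w,\mathcal P')}+\|\mathcal P-\mathcal P'\|_w.\tag{1}$$

**Theorem 3.1.** *Let $\mathcal P\in\mathcal M$ with $0<\mathcal H^*_{\mathcal M}(\mathcal P)<\infty$. Every family of algorithms that is $\delta$-PAC on $\mathcal M$ satisfies $\liminf_{\delta\to0}\mathbb E[\tau]/L\ge\mathcal H^*_{\mathcal M}(\mathcal P)$.*

For $\mathcal M=\mathbb R^d$ and $w>0$ there is a closed form. The set $\mathcal A_{c,i}$ is a finite union of sets that restrict each block of $\mathcal P$ to at most one halfspace. Squared distances add over blocks, and the squared distance to a halfspace with normal $v$ and margin $\Delta$ is
$$J_w(v,\Delta)=\frac{(\Delta_+)^2}{2v^\top\Lambda(w)^{-1}v}.$$
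Suppress $c$ and put $V_k=\sum_{s=1}^mJ_w(\phi_k,g_{sk}-b_s)$. Then, for $i\ge1$,
$$\begin{aligned}\Gamma_{c,0}&=\min_kV_k,\\ \Gamma_{c,i}&=\min\Big\{\min_sJ_w(\phi_i,b_s+\epsilon_s-g_{si}),\ \min_{k\ne i}\big[J_w(\phi_i-\phi_k,\epsilon_0+f_i-f_k)+V_k\big]\Big\}.\end{aligned}\tag{2}$$
In the HZH setting this is their formula (6), so $\mathcal H^*$ has the same meaning in both papers.

If all tolerances are positive, $\mathcal H^*$ is finite for every instance. To see this, choose at each $c$ the best arm among those with $g_{si}\le b_s+\epsilon_s/2$ for all $s$, or answer $0$ if there is none. Every candidate in the corresponding minimum in (2) then has a margin of at least $\min_{0\le s\le m}\epsilon_s/2$, and the features are bounded.

### 3.2. Sample Complexity Upper Bound

Both of our algorithms run in rounds $t=n,n+1,\dots$ and choose weights $\omega(t)\in\Omega$. Set
$$W(n)=\mathbf 1,\qquad W(t+1)=W(t)+\omega(t),\qquad N_h(t)=\lceil W_h(t)\rceil.\tag{3}$$
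Round $t$ begins by bringing the number of samples of each $z_h$ up to $N_h(t)$. The total then lies between $t$ and $t+n$.

Let $\hat{\mathcal P}(t)$ be the weighted least squares estimate, and let $\rho_j(t,x)=x+1+j\log(1+tx)$. We stop at the first round with
$$\Gamma(N(t),\hat{\mathcal P}(t))>\rho_d(t,L)\tag{4}$$
and return $\hat\pi(c)\in\arg\max_i\Gamma_{c,i}(N(t),\hat{\mathcal P}(t))$. All ties are broken measurably.

**Proposition 3.2.** *There is a family of algorithms, $\delta$-PAC on $\mathcal M$, with $\lim_{\delta\to0}\mathbb E[\tau]/L=\mathcal H^*_{\mathcal M}(\mathcal P)$ at every instance covered by Theorem 3.1.*

The proof searches a grid of allocations whose size is exponential in $n$. Section 5 shows that such a cost cannot in general be reduced to a polynomial one.

### 3.3. A Duality Perspective

From here through Section 4, $\mathcal M=\mathbb R^d$.

**Surrogate Objective Function.** HZH simplify (2) by discarding the objective gap of every infeasible arm. This can be costly. Take one covariate, features $e_1,e_2$, unit variances, $\theta=(1,0)$ and $\beta_1=(b_1-1,b_1+\zeta)$. Then $\mathcal U^*=2+2/\zeta^2$, while equal weights give $\mathcal H^*\le8$. Their appendix describes a second relaxation, guaranteed to within a factor two.

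We keep all of (2). Each $\Gamma_{c,i}$ is concave in $w$, so only the maximum over answers breaks concavity. We replace that maximum by a sum:
$$\Psi(w,\mathcal P)=\min_{c\in\mathcal C}\sum_{i=0}^K\Gamma_{c,i}(w,\mathcal P),\qquad w>0.$$
The minimum is attained because (2) is continuous in $c$. Put $\bar\kappa=1$ if $\epsilon=0$, and $\bar\kappa=K+1$ otherwise.

**Lemma 3.3.** *We have $\Gamma\le\Psi\le\kappa(\mathcal P)\Gamma$, and $\sqrt{\Psi(w,\cdot)}$ is $\sqrt{\bar\kappa}$-Lipschitz for $\|\cdot\|_w$. If $\epsilon=0$, then $\Psi=\Gamma$. If $\mathcal H^*(\mathcal P)<\infty$, then $\kappa(\mathcal P)\le\bar\kappa$.*

**Dual Vector.** Fix $w>0$ and $\mathcal P$. Choose a minimizing covariate and, for each answer, a minimizing candidate in (2). This writes $\Psi(w,\mathcal P)=\sum_{(v,\Delta)\in\mathcal T}J_w(v,\Delta)$ for a finite list $\mathcal T$. Define the *dual vector* at $(w,\mathcal P)$ by
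$$\chi_h=\sum_{(v,\Delta)\in\mathcal T}\frac{(\Delta_+)^2\big(\psi_h^\top\Lambda(w)^{-1}v\big)^2}{2\big(v^\top\Lambda(w)^{-1}v\big)^2}.\tag{5}$$

**Lemma 3.4.** *The dual vector satisfies $\langle w,\chi\rangle=\Psi(w,\mathcal P)$, and $\langle u,\chi\rangle\ge\Psi(u,\mathcal P)$ for all $u>0$.*

Thus $\chi_h$ is the evidence that one sample of $z_h$ provides against the currently closest alternatives.

## 4. Duality-Based Multiplicative Algorithm

The algorithm enlarges the dual vector by a confidence bonus, normalizes it to have mean one under the current weights, and takes one multiplicative step. Because of this normalization, the size of the dual vector never enters the analysis.

Let $x_t=4\log(t+1)$ and $\eta_t=(nt)^{-1/2}$. Let $d_0=m+1$ if $n=D$, and $d_0=d$ otherwise.

---

**Algorithm 1.** Start with $\omega(n)=\mathbf 1/n$. In round $t=n,n+1,\dots$:

1. Sample according to (3). If (4) holds, return $\hat\pi$.
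2. Compute the dual vector $\chi(t)$ at $(\omega(t),\hat{\mathcal P}(t))$ and the bonuses
$$q_h(t)=\bar\kappa\,\rho_{d_0}(t,x_t)\,\psi_h^\top\Lambda(N(t))^{-1}\psi_h.$$
3. Set $a_t=\langle\omega(t),\chi(t)\rangle^{1/2}$ and $\xi_t=\langle\omega(t),q(t)\rangle^{1/2}$. With the convention $0/0=0$, put
$$r(t)=\frac1{a_t+\xi_t}\Big(\frac{\chi(t)}{a_t}+\frac{q(t)}{\xi_t}\Big).$$
4. Update
$$\omega_h(t+1)=\frac{\omega_h(t)\big(1+\eta_tr_h(t)\big)+\eta_t^2}{1+\eta_t+n\eta_t^2}.$$

---

Since $\langle\omega(t),r(t)\rangle=1$, the weights stay positive and sum to one. The algorithm uses no line search or resets, and it does not need to know $\kappa$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 is $\delta$-PAC. For every instance with $\mathcal H^*<\infty$ and every $\delta\le1/e$,*
$$\mathbb E[\tau]\le\Big(\sqrt{\kappa\mathcal H^*L}+C\sqrt Q\,\log(eQL)\Big)^2,\qquad Q=\bar\kappa d_0D\,\mathcal H^*+n.$$
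*Moreover, $\limsup_{\delta\to0}\tau/L\le\kappa\mathcal H^*$ almost surely.*

**Corollary 4.2.** *In the HZH setting,*
$$\mathbb E[\tau]\le\Big(\sqrt{\mathcal H^*L}+C\sqrt{D(\mathcal H^*+1)}\,\log\big(eD(\mathcal H^*+1)L\big)\Big)^2,$$
*and $\mathbb E[\tau]/L\to\mathcal H^*$. After one change of basis, the amortized cost is $O(KMD)$ arithmetic operations per sample.*

For any finite $\mathcal C$, Algorithm 1 runs in polynomial time (Appendix A.6). For infinite $\mathcal C$, each round needs two minimizations over $\mathcal C$, whose cost depends on the feature map.

## 5. Computational Lower Bounds

In this section $\mathcal C$ is finite, and the known problem data are rational with encoding length $S$. A purely asymptotic guarantee lets an algorithm spread an exponential search over exponentially many initial rounds. The following definition excludes this.

**Definition 5.1.** An algorithm is *polynomial-time* if it is a randomized Turing machine that reads digits of its observations and decides on its $j$th sample, or on stopping, within time polynomial in $S+j+L$. It has *ratio $\alpha$* on a class of instances if there are a polynomial $p$ and a constant $\gamma<1$ such that, throughout the class and for all $L\ge1$,
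$$\mathbb E[\tau]\le\alpha\mathcal H^*L+p(S+\mathcal H^*)L^\gamma.$$

By Theorem 4.1, Algorithm 1 has ratio $k$ on the instances with $\kappa\le k$.

**Theorem 5.2.** *Fix $k\ge2$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Suppose a polynomial-time $\delta$-PAC algorithm has ratio $\alpha$ on the instances with $K=\kappa=k$, $m=1$ and $n=D$. Then $\alpha\ge k-1$. Under the Unique Games Conjecture, $\alpha\ge k$.*

For $\kappa=1$, ratio one is optimal by Theorem 3.1. That conclusion concerns algorithms that remain correct when some covariate has no feasible arm. HZH require correctness only on $\mathcal S$, and the next theorem shows what this changes.

**Theorem 5.3.** *Fix $\mu\in(0,1)$. In the HZH setting, consider the class of instances with $0<\mathcal H^*_{\mathcal S}\le\mu\mathcal H^*$.*

1. *This class is nonempty.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm that is $\delta$-PAC on $\mathcal S$ has a ratio $\alpha<1$ on this class.*

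Part 1 and Proposition 3.2 show that the lower bound in Theorem 3.1 of HZH needs the stronger correctness requirement. Their proof treats alternatives without a feasible arm as immaterial, which they are not. Part 2 shows that $\mathcal H^*$ remains a worst-case computational barrier, even among instances where it is statistically loose by an arbitrary factor.

## 6. Conclusion

In constrained linear BAI with covariate selection, the exact constant can be attained at the per-sample cost previously needed for a relaxation, with a guarantee at every confidence level. With tolerances, the same algorithm loses at most the number of acceptable answers per covariate, and under the Unique Games Conjecture this loss is unavoidable in polynomial time. We do not claim that the remainder in Theorem 4.1 is optimal, and we have not evaluated the algorithm numerically.

## A. Technical Appendices

### A.1. Proof of Theorem 3.1

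We use a change of measure in the style of Degenne & Koolen (2019).

**Lemma A.1.** *Let $v>0$ and let $\mathcal F\subseteq\mathcal M$ be finite. Suppose that for every $w\in\Omega$ and every policy $\pi$, some $\mathcal P'\in\mathcal F$ makes $\pi$ unacceptable and satisfies $\|\mathcal P-\mathcal P'\|_w^2\le v$. Then any algorithm that is $\delta$-PAC on $\mathcal M$ satisfies, for $0<vT<L$,*
$$\mathbb P_{\mathcal P}(\tau\le T)\le2|\mathcal F|\exp\big(-(\sqrt L-\sqrt{vT})^2\big).$$

*Proof.* Put $V=vT$ and $y=\sqrt L-\sqrt V$, and fix $\mathcal P'\in\mathcal F$. After $j$ samples, the log-likelihood ratio of $\mathcal P$ to $\mathcal P'$ is $I_j+Z_j$, where $I_j$ is $\|\mathcal P-\mathcal P'\|_w^2$ evaluated at the vector $w$ of sample counts. Under $\mathcal P$, the process $\exp(\lambda Z_j-\lambda^2I_j)$ is a mean-one martingale for every $\lambda$.

Consider the event that $\tau\le T$, $I_\tau\le V$, and $\hat\pi$ is unacceptable for $\mathcal P'$. By Ville's inequality with $\lambda=y/\sqrt V$, the part of this event where $Z_\tau>2y\sqrt V$ has probability at most $e^{-y^2}$. On the remaining part, the log-likelihood ratio is at most $V+2y\sqrt V=L-y^2$. That part therefore has probability at most $e^{L-y^2}\delta=e^{-y^2}$.

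The hypothesis, applied to $\hat\pi$ and the final sampling proportions, shows that these $|\mathcal F|$ events cover $\{\tau\le T\}$. ∎

Now fix $v>1/\mathcal H^*_{\mathcal M}$. For each $w\in\Omega$ there are a covariate $c$ and instances $\mathcal P_i\in\mathcal A_{c,i}$, $0\le i\le K$, with $\|\mathcal P-\mathcal P_i\|_w^2<v$. Any policy $\pi$ is unacceptable for $\mathcal P_{\pi(c)}$.

These strict inequalities persist on a neighborhood of $w$. Compactness of $\Omega$ therefore gives a finite family $\mathcal F$, independent of $\delta$, to which Lemma A.1 applies. Hence $\mathbb P(\tau\le(1-\zeta)L/v)\to0$ for each $\zeta\in(0,1)$. Letting $\zeta\downarrow0$ and $v\downarrow1/\mathcal H^*_{\mathcal M}$ proves the theorem. ∎

### A.2. Concentration and Stopping

This subsection applies to any adaptive choice of weights in (3). We regard sampling as continuing after the algorithm stops.

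**Lemma A.2.** *Let $x\ge1$. With probability at least $1-e^{-x}$,*
$$\|\hat{\mathcal P}(t)-\mathcal P\|_{N(t)}^2\le\rho_d(t,x)\quad\text{for all }t\ge n.\tag{6}$$
*With probability at least $1-ne^{-x}$,*
$$\|\hat{\mathcal P}(t)-\mathcal P\|_{e_h}^2\le\rho_{d_0}(t,x)\,\psi_h^\top\Lambda(N(t))^{-1}\psi_h\quad\text{for all }t\ge n\text{ and all }h.\tag{7}$$

*Proof.* We use the method of mixtures (Abbasi-Yadkori et al., 2011). Let $U_s$ be the sum, over past samples, of the sampled $\psi_h$ times the standardized noise in metric $s$. With $\Lambda=\Lambda(N(t))$, the left side of (6) equals $\frac12\sum_sU_s^\top\Lambda^{-1}U_s$.

Put $\Lambda_0=\Lambda(\mathbf 1)/x$. Integrate the martingales $\exp\sum_s(y_s^\top U_s-\frac12y_s^\top\Lambda y_s)$ over independent $y_s\sim\mathcal N(0,\Lambda_0^{-1})$. By Ville's inequality, with probability at least $1-e^{-x}$, for all $t$,
$$\frac12\sum_sU_s^\top(\Lambda+\Lambda_0)^{-1}U_s\le x+\frac{m+1}2\log\frac{\det(\Lambda+\Lambda_0)}{\det\Lambda_0}.$$
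Since $\mathbf 1\le N(t)\le t\mathbf 1$, the determinant ratio is at most $(1+tx)^D$, and $\Lambda+\Lambda_0\preceq(1+1/x)\Lambda$. The left side of (6) is thus at most $(1+1/x)\big(x+\frac d2\log(1+tx)\big)\le\rho_d(t,x)$.

If $n>D$, then (7) follows from (6) by Cauchy–Schwarz. If $n=D$, least squares reproduces the sample means at the design points, and $\psi_h^\top\Lambda^{-1}\psi_h=1/N_h(t)$. Apply the argument above in dimension one to each design point and take a union bound. ∎

**Correctness.** Suppose (4) holds and $\hat\pi(c)$ is unacceptable. Then $\mathcal P\in\mathcal A_{c,\hat\pi(c)}$, so (6) fails with $x=L$. Hence every algorithm using (3) and (4) is $\delta$-PAC on $\mathcal M$.

**Good events.** For an integer $T\ge n$, put $t_0=\max\{n,\lceil\sqrt T\rceil\}\le T$ and $\ell_T=\log(eTL)$. Let $\mathcal E_T$ be the event that, in every round $t\ge t_0$, the inequalities (6) and (7) hold with $x=x_t$. Since $x_t$ increases and $\rho_j$ increases in $x$,
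$$\mathbb P(\mathcal E_T^c)\le(n+1)(t_0+1)^{-4}\le T^{-3/2}.$$
If $\mathcal E_T$ holds and the algorithm has not stopped by round $T$, then (1) gives
$$\sqrt{\Gamma(N(T),\mathcal P)}\le\sqrt{\rho_d(T,L)}+\sqrt{\rho_d(T,x_T)}\le\sqrt L+C\sqrt d\,\ell_T.\tag{8}$$

**Lemma A.3.** *Let $H>0$ and $Q\ge\max\{H,n\}$. Suppose that for each $T\ge n$, not stopping by round $T$ on $\mathcal E_T$ implies $\sqrt T\le\sqrt{HL}+C\sqrt Q\,\ell_T$. Then*
$$\sqrt{\mathbb E[\tau]}\le\sqrt{HL}+C\sqrt Q\log(eQL).$$
*If $H$, $Q$ and the sampling rule do not depend on $\delta$, then also $\limsup_{\delta\to0}\tau/L\le H$ almost surely.*

*Proof.* Since $\ell_T\le4(eTL)^{1/4}$, the assumed inequality gives $\sqrt T\le C\sqrt{QL}\,T^{1/4}$. Hence $T\le CQ^2L^2$ and $\ell_T\le C\log(eQL)$. It follows that
$$T\le T_0:=\big(\sqrt{HL}+C\sqrt Q\log(eQL)\big)^2.$$
The expected stopping round is therefore at most $T_0+n+1+\sum_TT^{-3/2}$. The number of samples exceeds the stopping round by at most $n\le Q$, which proves the first claim.

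By Borel–Cantelli, almost surely $\mathcal E_T$ holds for all $T$ beyond a finite index that does not depend on $\delta$. The second claim follows because $T_0/L\to H$. ∎

### A.3. Proof of Proposition 3.2

Write $H=\mathcal H^*_{\mathcal M}(\mathcal P)$. Sample each design point $n_0=\lceil\sqrt L\rceil$ times to obtain an estimate $\tilde{\mathcal P}$. Let $G=n\lceil L^{1/4}\rceil$. Choose $\bar\omega$ to maximize $\Gamma(\cdot,\tilde{\mathcal P})$ over the points of $\Omega$ whose coordinates are positive multiples of $1/G$. Then run (3) and (4) on fresh samples with $\omega(t)=\bar\omega$. This is $\delta$-PAC by Appendix A.2.

Put $\bar H=1/\Gamma(\bar\omega,\mathcal P)$. Since $\bar\omega\ge u/G$ for every $u\in\Omega$, we always have $\bar H\le GH$. For every $u\in\Omega$, some grid point dominates $(1-n/G)u$. Two applications of (1) therefore give
$$\bar H^{-1/2}\ge\sqrt{(1-n/G)/H}-2\|\tilde{\mathcal P}-\mathcal P\|_{\mathbf 1}.$$
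For fixed $\zeta>0$, Markov's inequality bounds the probability that the last norm exceeds $\zeta$ by $d/(2n_0\zeta^2)=o(1/G)$. Thus $\limsup_{\delta\to0}\mathbb E[\bar H]\le H$.

Now condition on the first stage. We have $\Gamma(N(T),\mathcal P)\ge(T-n)/\bar H$. By (8), Lemma A.3 applies with $\bar H$ and $Q=d\bar H+n$, both of which are $O(L^{1/4})$. Including the first stage, $\mathbb E[\tau]\le\mathbb E[\bar H]L+O(L^{3/4}\log L)$. Theorem 3.1 gives the matching lower limit. ∎

### A.4. Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* An unacceptable answer has $\Gamma_{c,i}=0$, so each sum in $\Psi$ has at most $\kappa$ nonzero terms. This gives $\Gamma\le\Psi\le\kappa\Gamma$. The square root of each sum is the Euclidean norm of $K+1$ functions that are $1$-Lipschitz. Hence $\sqrt\Psi$ is $\sqrt{K+1}$-Lipschitz.

Now let $\epsilon=0$ and $\Gamma_{c,i}(w,\mathcal P)>0$. We claim that $i$ is the only acceptable answer at $c$. An arm and answer $0$ cannot both be acceptable. If two arms $i$ and $k$ are acceptable, they are feasible and tied. Their features differ, so an arbitrarily small change of $\theta$ makes $i$ unacceptable, contradicting $\Gamma_{c,i}>0$.

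Thus $\Psi=\Gamma$ at every instance, and (1) gives Lipschitz constant one. If also $\mathcal H^*<\infty$, every covariate has an answer with $\Gamma_{c,i}>0$, so $\kappa=1$. ∎

*Proof of Lemma 3.4.* Fix $(v,\Delta)\in\mathcal T$ and put $y=\Lambda(w)^{-1}v$. This pair contributes
$$\frac{(\Delta_+)^2\,y^\top\Lambda(u)y}{2(v^\top y)^2}\ge J_u(v,\Delta)$$
to $\langle u,\chi\rangle$. The inequality is Cauchy–Schwarz, and it is an equality at $u=w$. The covariate and candidates defining $\mathcal T$ are also available in the minimizations at $u$, so $\sum_{\mathcal T}J_u(v,\Delta)\ge\Psi(u,\mathcal P)$. ∎

### A.5. Proof of Theorem 4.1

We begin with a version of the Soft-Bayes regret bound of Orseau et al. (2017) that holds on every interval.

**Lemma A.4.** *For $n\le t_0\le T$ and $u\in\Omega$,*
$$\sum_{t=t_0}^{T-1}\log\langle u,r(t)\rangle\le R_T:=\big(2\log(3nT)+6\big)\sqrt{nT}.$$

*Proof.* We have $n\eta_t\le1$ and $\sum_{t<T}n\eta_t\le2\sqrt{nT}$. The update gives $\omega_h(t+1)\ge\eta_t^2/3$. Hence, for $t\le T$, the quantity $p_h(t)=-\log\omega_h(t)$ lies in $[0,\bar p]$, where $\bar p=\log(3nT)$.

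Put $y_h(t)=\log(1+\eta_tr_h(t))\ge0$ and $Y_t=\sum_hy_h(t)$. The update also gives
$$y_h(t)\le p_h(t)-p_h(t+1)+\eta_t+n\eta_t^2.\tag{9}$$
Since $\eta_tr_h(t)=e^{y_h(t)}-1\le y_h(t)e^{Y_t}$ and $\log z\le z-1$,
$$\log\langle u,r(t)\rangle\le Y_t+\frac{\langle u,y(t)\rangle}{\eta_t}-1.$$
Summing (9) over $h$ and $t$ yields $\sum_tY_t\le n\bar p+4\sqrt{nT}$. Since $1/\eta_t$ increases, summation by parts in (9) yields, for each $h$,
$$\sum_t\Big(\frac{y_h(t)}{\eta_t}-1\Big)\le\frac{\bar p}{\eta_T}+2\sqrt{nT}.$$
Average this over $u$, add the two bounds, and use $n\le\sqrt{nT}=1/\eta_T$. ∎

Correctness was shown in Appendix A.2. Fix $T\ge n$, assume $\mathcal E_T$, and suppose the algorithm has not stopped by round $T$. Write $\Psi(w)=\Psi(w,\mathcal P)$. Sums over $t$ run over $t_0\le t<T$. For these rounds and every $w>0$, inequality (7) and Lemma 3.3 give
$$\Big|\sqrt{\Psi(w,\hat{\mathcal P}(t))}-\sqrt{\Psi(w)}\Big|\le\sqrt{\langle w,q(t)\rangle}.\tag{10}$$

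**Step 1: the optimistic values are large.** Let $u\in\Omega$ be positive. By (10), Lemma 3.4 and Cauchy–Schwarz,
$$\Psi(u)\le\Big(\sqrt{\langle u,\chi(t)\rangle}+\sqrt{\langle u,q(t)\rangle}\Big)^2\le(a_t+\xi_t)^2\langle u,r(t)\rangle.$$
This also holds when $a_t=0$, since then $\chi(t)=0$. Using $1/z\ge1-\log z$ and Lemma A.4, we get $\sum_t(a_t+\xi_t)^2\ge\Psi(u)(T-t_0-R_T)_+$. Since $\Psi\ge\Gamma$, taking the supremum over $u$ gives
$$\sum_t(a_t+\xi_t)^2\ge\frac{(T-t_0-R_T)_+}{\mathcal H^*}.\tag{11}$$

**Step 2: the bonuses are small.** Because $\omega(t)\le\mathbf 1\le W(t)$, the eigenvalues of $\Lambda(W(t))^{-1}\Lambda(\omega(t))$ lie in $[0,1]$. On that interval $z\le2\log(1+z)$. Together with $N(t)\ge W(t)$, this gives
$$\operatorname{tr}\big(\Lambda(N(t))^{-1}\Lambda(\omega(t))\big)\le2\log\frac{\det\Lambda(W(t+1))}{\det\Lambda(W(t))}.$$
The right side sums to at most $2D\log T$. Hence
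$$\sum_t\xi_t^2\le2\bar\kappa D\,\rho_{d_0}(T,x_T)\log T\le C\bar\kappa d_0D\,\ell_T^2.\tag{12}$$

**Step 3: comparison with the stopping statistic.** Let $\chi$ be the dual vector at $(N(T),\mathcal P)$. Lemmas 3.4 and 3.3 give
$$\sum_t\Psi(\omega(t))\le\sum_t\langle\omega(t),\chi\rangle\le\langle N(T),\chi\rangle=\Psi(N(T))\le\kappa\,\Gamma(N(T),\mathcal P).$$
By (10), $a_t\le\sqrt{\Psi(\omega(t))}+\xi_t$. Minkowski's inequality, (8) and (12) now give
$$\Big(\sum_t(a_t+\xi_t)^2\Big)^{1/2}\le\sqrt{\kappa\Gamma(N(T),\mathcal P)}+2\Big(\sum_t\xi_t^2\Big)^{1/2}\le\sqrt{\kappa L}+C\sqrt{\bar\kappa d_0D}\,\ell_T,\tag{13}$$
where we used $\kappa\le\bar\kappa$ and $d\le d_0D$.

**Step 4: solving for $T$.** We have $t_0+R_T\le C\ell_T\sqrt{nT}$. Combining (11) and (13),
$$T\le C\ell_T\sqrt{nT}+\big(\sqrt{\kappa\mathcal H^*L}+C\sqrt Q\,\ell_T\big)^2.$$
For nonnegative numbers, $z^2\le pz+q^2$ implies $z\le p+q$. Thus $\sqrt T\le\sqrt{\kappa\mathcal H^*L}+C\sqrt Q\,\ell_T$. Lemma A.3 with $H=\kappa\mathcal H^*$ completes the proof. ∎

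### A.6. Computational Complexity and Proof of Corollary 4.2

In the HZH setting, $\kappa=\bar\kappa=1$ and $Q=2D\mathcal H^*+D$. The statistical claims follow from Theorems 4.1 and 3.1.

For the cost, change basis once so that $\psi_h=e_h$. All matrices $\Lambda(w)$ are then diagonal, and all estimated means take $O(KMD)$ operations. By the proof of Lemma 3.3, only one answer per covariate can have a positive value in (2): an empirically best feasible arm, or $0$ if there is none. Evaluating it at $N(t)$ and $\omega(t)$ costs $O(KD)$ per covariate. At most two terms of (5) are nonzero, so the update costs $O(D)$. There are no more rounds than samples, which proves the corollary. ∎

For general finite problems, a round consists of two matrix inversions and polynomially many inner products. Exact real arithmetic is not needed, as the following changes show.

- Read the $j$th standardized observation vector to Euclidean accuracy $1/j$. Least squares is a projection, so this moves the estimate by at most $1$ in $\|\cdot\|_{N(t)}$.
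- Replace each threshold $\rho$ by a rational number in $[(\sqrt\rho+1)^2,(\sqrt\rho+2)^2]$. Inequalities (6) and (7) remain valid, and $\Gamma$, $\chi(t)$ and $q(t)$ are computed exactly.
- Round each new weight vector within $\Omega$, to a factor $e^{\pm1/t}$ per coordinate, using $O(\log(nt))$ binary digits. In Lemma A.4 this adds $1/t=n\eta_t^2$ to (9) and $1$ to $\bar p$.

Only the universal constants change, so Algorithm 1 is polynomial-time in the sense of Definition 5.1.

### A.7. Proof of Theorem 5.2

Both reductions simulate the algorithm and observe whether it stops early.

**Lemma A.5.** *Let a polynomial-time algorithm be $\delta$-PAC on $\mathcal M$ and have ratio $\alpha$ on some class, and fix $\alpha'>\alpha$. Suppose a polynomial-time map sends each input of a promise problem to rational problem data, a rational instance $\mathcal P\in\mathcal M$, and a polynomially bounded number $H\ge1$, such that:*

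- *for yes-inputs, $\mathcal P$ belongs to the class and $\mathcal H^*\le H$;*
- *for no-inputs, Lemma A.1 applies with $v=1/(\alpha'H)$ and polynomially bounded $|\mathcal F|$.*

*Then the promise problem can be decided in randomized polynomial time.*

*Proof.* Fix $\alpha<\alpha_1<\alpha_2<\alpha'$. Choose $\delta$ to be a power of $1/2$, with $L$ polynomially large, so that $\mathbb E[\tau]\le\alpha_1HL$ on yes-inputs. Simulate the algorithm on $\mathcal P$ for at most $\alpha_2HL$ samples. The required Gaussian digits can be generated in polynomial time with exponentially small total variation error.

On yes-inputs, Markov's inequality shows that the run stops with probability at least $1-\alpha_1/\alpha_2$. On no-inputs, Lemma A.1 bounds this probability by
$$2|\mathcal F|\exp\big(-L(1-\sqrt{\alpha_2/\alpha'})^2\big),$$
which is negligible for large enough $L$. A constant number of repetitions separates the two cases. ∎

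For $\bar\alpha>1$, consider the following gap problem. Given a $k$-uniform hypergraph and an integer $\nu\ge1$, decide whether its minimum vertex cover has size at most $\nu$ (yes) or at least $\bar\alpha\nu$ (no). We use two published results.

- The problem is NP-hard for $k\ge3$ and $\bar\alpha<k-1$ (Dinur et al., 2005).
- Under the Unique Games Conjecture, it is NP-hard for $k\ge2$ and $\bar\alpha<k$ (Khot & Regev, 2008).

A recent preprint (OpenAI, 2026) reports factor-two hardness for $k=2$ without the conjecture; we do not rely on it. Theorem 3.1 already gives $\alpha\ge1$, so it suffices to solve the gap problem for every $\bar\alpha>\alpha$.

**Construction.** Delete isolated vertices and label the rest $1,\dots,D$. We may assume $\nu\le D$. Create one covariate per edge, whose $k$ arms have features $e_h$ for the vertices $h$ of that edge. The design features are $e_1,\dots,e_D$, with unit variances.

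Fix a rational $\zeta\in(0,1)$ with $\alpha':=\bar\alpha/(1+\zeta)^3>\alpha$, and any rational $\epsilon_1\in[0,1)$. Put $E=\lceil2D/\zeta\rceil$, so that $4D/E^2\le\zeta$. Set
$$\epsilon_0=E,\qquad b_1=0,\qquad\theta=0,\qquad\beta_1=(\epsilon_1-1)\mathbf 1,\qquad H=2(1+\zeta)\nu.$$
Every arm is feasible and acceptable, so $\kappa=k$.

**Yes-inputs.** Let $U$ be a cover with $|U|\le\nu$, and put $w_h=2\,\mathbb I(h\in U)+4/E^2$. At each covariate choose an arm $e_h$ with $h\in U$. Its feasibility term in (2) is $w_h/2\ge1$. Its comparison with any other arm $e_l$ is at least
$$\frac{E^2}{2(1/w_h+1/w_l)}\ge1.$$
Hence $\Gamma(w,\mathcal P)\ge1$, and $\mathcal H^*\le\sum_hw_h\le H$.

**No-inputs.** Obtain $\mathcal P^h$ from $\mathcal P$ by adding $1+\zeta$ to coordinate $h$ of $\beta_1$. This makes every arm with feature $e_h$ unacceptable. Take $\mathcal F=\{\mathcal P,\mathcal P^1,\dots,\mathcal P^D\}$.

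Fix $w\in\Omega$ and a policy. If the policy uses answer $0$, it is unacceptable for $\mathcal P$ itself. Otherwise its chosen vertices form a cover, so one of them has $w_h\le1/(\bar\alpha\nu)$. The policy is then unacceptable for $\mathcal P^h$, and
$$\|\mathcal P-\mathcal P^h\|_w^2\le\frac{(1+\zeta)^2}{2\bar\alpha\nu}=\frac1{\alpha'H}.$$
Lemma A.5 completes the proof. ∎

### A.8. Proof of Theorem 5.3

**Construction.** Take a 3-CNF formula on variables $1,\dots,D-1$, each of which occurs, with three distinct variables per clause. Create one covariate per clause, with four arms. One arm has feature $e_D$. The other three represent the literals, with feature $-e_h$ for variable $h$ and $+e_h$ for its negation. Use one design point per coordinate, unit variances and $b_1=0$.

Write $\beta$ for the single constraint vector, and $\beta(h)$ for its coordinates. On $\mathcal S$ these coordinates are nonzero. Call variable $h$ true when $\beta(h)>0$. A literal's arm is then feasible exactly when the literal is true.

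Fix a rational $\zeta\in(0,\mu]$, and set
$$E=\lceil2D/\zeta\rceil,\qquad\theta=Ee_D,\qquad\beta=-\mathbf 1,\qquad H=2(1+\zeta).$$
This instance $\mathcal P$ lies in $\mathcal S$, and $e_D$ is the best feasible arm at every covariate. Its feasibility term gives $\mathcal H^*\ge2$. The allocation $2e_D+(4/E^2)\mathbf 1$ gives $\mathcal H^*\le H$, as in Appendix A.7.

**Unsatisfiable formulas.** Every instance in $\mathcal S$ falsifies some clause. That covariate must have a feasible arm, so $e_D$ is feasible throughout $\mathcal S$. An alternative in $\mathcal S$ must therefore give some literal arm a larger objective than $e_D$, and such alternatives exist.

At $w=(4/E^2)\mathbf 1$, each alternative has squared distance from $\mathcal P$ at least $J_w(e_D\pm e_h,E)=1$. Hence
$$0<\mathcal H^*_{\mathcal S}\le4D/E^2\le\mu\mathcal H^*.$$
This proves part 1.

**Satisfiable formulas.** Let $y\in\{\pm1\}^{D-1}$ encode a satisfying assignment, and define $\mathcal P'$ by
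$$\beta'=\zeta\,(y,1),\qquad\theta'=\theta+\zeta\sum_{h<D}\frac hD\,e_h.$$
Under $\mathcal P'$ the arm $e_D$ is infeasible. Every covariate has a feasible literal arm, and its literal arms have distinct objectives. Thus $\mathcal P'\in\mathcal S$, and no policy is acceptable for both $\mathcal P$ and $\mathcal P'$. For all $w\in\Omega$,
$$\|\mathcal P-\mathcal P'\|_w^2\le\frac{(1+2\zeta)^2}2=\frac1{\alpha'H},\qquad\alpha'=\frac1{(1+\zeta)(1+2\zeta)^2}.$$

Given $\alpha<1$, choose $\zeta$ small enough that $\alpha'>\alpha$. Apply Lemma A.5 with $\mathcal M=\mathcal S$, with $\mathcal F=\{\mathcal P,\mathcal P'\}$, and with the unsatisfiable formulas as yes-inputs. An algorithm of ratio $\alpha$ would then decide 3-SAT in randomized polynomial time, which proves part 2. ∎
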